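\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mincut}{\operatorname{mincut}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rf}{R_{f}}
\newcommand{\Rnf}{R_{nf}}

\begin{document}

\title{Passive feedback turns jamming into erasures\\ in well-connected directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study communication over a directed network with relays, cycles and arbitrary link capacities. A hidden causal adversary jams $z_w$ fixed links and reads $z_{ro}$ others. The nodes have private randomness but share no secrets. Our main result gives the capacity when the source overhears what the sink receives (passive feedback). Suppose that the sink has more incoming links than the adversary can read or overwrite. Suppose also that every relay has $z_w+z_{ro}$ link-disjoint paths to the sink, or that every relay has that many from the source. Then the capacity equals the \emph{erasure bound}, the minimum cut left after the worst $z_w$ links are deleted. The number of paths to the sink cannot be lowered in general, and the relays need no condition when $z_{ro}=0$ and $z_w\le2$. Without feedback, such networks can lose a factor arbitrarily close to $z_w+1$. With feedback we also reach the erasure bound against one Byzantine relay in every network, and against $z$ of them in acyclic networks where no relay can be cut off from either terminal by $z$ others. Finally, for unit link capacities we find the secrecy capacity with passive feedback of every directed network.
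\end{abstract}

\section{Introduction}

Suppose that Alice sends a message to Bob across a mesh of relays, joined by one-way links of different capacities. An adversary, Calvin, has tapped a few links and can jam a few, and nobody knows which. Alice overhears everything that reaches Bob. The relays get no feedback and hold no keys. If Calvin announced his links and switched them off, the best rate would be the minimum cut of what remains. The smallest value he can force in this way is the \emph{erasure bound}. We ask: \emph{can Alice and Bob reach the erasure bound when Calvin stays hidden and lies to the relays?}

Zhang, Kadhe, Bakshi, Jaggi and Sprintson~\cite{ZKBJS} studied this model on multi-path networks, which consist of parallel links from Alice to Bob. They measure Calvin's power by $\vec z=(z_{rw},z_{ro},z_{wo})$, the numbers of links he can read and write, only read, and only write. They also point out that the capacity of general networks is open. The new difficulty lies at the relays. A relay with two inconsistent inputs and a narrow output must decide which input to believe, and no decoder can later recover the bandwidth it spends on a forgery.

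\subsection*{Related work}

\textbf{Reliable communication:} For unit capacities and link adversaries, the relays can mix packets blindly and leave error correction to Bob~\cite{JLKHKME,NL,LBJZ}. This is no longer optimal for unequal capacities~\cite{KHEA} or adversarial nodes~\cite{KTT}. Against a non-causal omniscient adversary confined to a given set of links, the problem is as hard as multiple-unicast network coding~\cite{HHLK}.

The two closest works concern causal adversaries in general networks. Kosut and Kao~\cite{KK} determine when the capacity is positive. They also prove the erasure bound, give an inner bound based on distributing hashes, and exhibit a network whose capacity lies strictly between the two. Tian, Jaggi, Bakshi and Kosut~\cite{TJBK} reach the erasure bound by assuming that Alice shares a secret with \emph{every} node in advance. Their adversary sees all links. Ours has a limited view, as in~\cite{ZKBJS}, and in exchange we need no shared secrets. Routing schemes against adversarial nodes are studied in~\cite{CCHJL}.

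\textbf{Reliable and secret communication:} Secure network coding~\cite{CY} protects a message from $z_r$ tapped unit-capacity links by giving up $z_r$ units of the minimum cut. Ahlswede and Cai~\cite{AC} use secret feedback to turn past outputs of a wiretap channel into keys. The secrecy capacity of multi-path networks with passive feedback and jamming is given in~\cite{ZKBJS}.

\textbf{Message transmission in directed graphs:} Desmedt and Wang~\cite{DW} showed that links pointing the wrong way can carry authentication keys. The directed graphs in which one node can reliably reach another are characterized in~\cite{SR,SGSR}. Those works decide whether a message can be sent, whereas we need the largest rate in a network where some relays can be fooled.

\subsection*{Our contributions}

The main result is Theorem~\ref{thm:main}. With passive feedback, the capacity equals the erasure bound under a mild condition at Bob and a connectivity condition on the relays. The latter may be imposed on one side only, so it allows relays that Calvin can cut off from Alice and relays that no protocol can convince. Theorem~\ref{thm:sharp} shows that the required number of paths to Bob cannot be lowered in general. Theorem~\ref{thm:node} treats adversarial nodes under a connectivity condition of its own.

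Theorem~\ref{thm:nf} measures what the feedback buys. When Alice has more than $2z_w$ link-disjoint paths to Bob, it multiplies the capacity by at most $z_w+1$, and this factor is tight. Theorem~\ref{thm:secret} gives the secrecy capacity of every network with unit link capacities.

Section~\ref{sec:ideas} explains the ideas on small examples. Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Full proofs are in Appendices~\ref{app:aux}--\ref{app:secret}.

\section{Key ideas}\label{sec:ideas}

\subsection{Ideas for achievability}

\subsubsection{Routing by trial}
Alice guesses Calvin's location, announces the guess, and routes one block around the guessed links. She sees whether the block arrives, and changes her guess if it does not. There are finitely many guesses, so the wrong ones cost no rate. A similar amortization is used in dispute control~\cite{BH}. The advantage for us is that the announcement has to work \emph{only when the guess is right}.

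\subsubsection{Relays challenge Alice through Bob}
Feedback turns every path from a relay to Bob into a path from that relay to Alice.

\begin{example}\label{ex:one}
Alice has two unit-capacity links to a relay $u$. The relay has many thin links to Bob, of total capacity $1$. Calvin reads and writes one of the two links into $u$. The relay sends a random string to Bob. Alice overhears it and repeats it on the link she believes to be clean, and $u$ then forwards data from the link on which its string came back. If the guess is right, Calvin never sees the string, so data flows at rate $1$.
\end{example}

In general a relay compares two candidate locations at a time. It does so along a chain of links that neither candidate jams and that may point in either direction (Lemma~\ref{lem:test}). This test adapts the weak paths of~\cite{SR,SGSR} to passive feedback and read-only links.

\subsubsection{Relays that cannot be convinced can be bypassed}
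This is the main new step.

\begin{example}\label{ex:two}
Let $\vec z=(2,0,0)$. Somewhere in a network, a relay $v$ has incoming links $a_1,b_1$ and outgoing links $a_2,b_2$. If Calvin holds $\{a_1,a_2\}$, he can impersonate both ends of the network, so $v$ cannot tell this location from $\{b_1,b_2\}$. But deleting $\{a_1,b_1\}$ also costs two links, and it makes $v$, $a_1$ and $a_2$ useless. Hence some flow meets the erasure bound while avoiding both Calvin and $v$.
\end{example}

In general one flow must avoid all such relays, for all rival locations at once. We push Calvin's links upstream as far as possible without increasing their number, in the spirit of important separators~\cite{Marx}. An exchange inequality (Lemma~\ref{lem:exchange}) then shows that any unconvinced relay that survives has few paths to Bob.

\subsubsection{Keys from Bob's neighbors}
For secrecy we encrypt each block with a key extracted from Bob's previous block, following~\cite{AC,ZKBJS}. Links into Bob that carry no data are filled with randomness by their own tails. The key rate is therefore governed by Bob's in-degree, and only the data rate by the minimum cut.

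\subsection{Ideas for the converse}

\subsubsection{Cut-set bound}
Calvin can always fill his links with noise. This gives the erasure bound, with or without feedback.

\subsubsection{Symmetrizing a relay}
Remove the feedback in Example~\ref{ex:one}, and let Calvin feed $u$ from a simulated Alice with an independent message. Then $u$ must forward both messages, and the rate halves. With feedback the same attack works if Calvin sees enough of the links leaving $u$ to supply the simulated Alice with her feedback.

\section{Problem Statement}\label{sec:model}

The network is a finite directed multigraph $G=(V,\mathcal L)$, possibly with cycles, and it is known to everyone. Link $e$ has capacity $c_e>0$. Alice is at a node $s$ with no incoming links. Bob is at a node $t$ with $d$ incoming links and no outgoing links. The other nodes are \emph{relays}. We write $\lambda(u,v)$ for the largest number of link-disjoint paths from $u$ to $v$, and $\mincut$ for the minimum capacity of an $s$--$t$ cut. The erasure bound for $z$ links is
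\[
\Gamma_z=\min_{F\subseteq\mathcal L,\ |F|\le z}\mincut(G-F).
\]

\subsection{Encoders}
A code has a fixed sequence of rounds of lengths $n_1,\dots,n_r$, and block length $n=\sum_jn_j$. In round $j$, link $e$ carries a packet of $\lfloor c_en_j\rfloor$ bits. The tail of $e$ computes it from its private randomness and the packets it received in earlier rounds. Different nodes have independent randomness. Alice also uses a uniform $nR$-bit message $M$. With \emph{passive feedback}, she further uses all packets that Bob received in earlier rounds.

\subsection{Decoder}
After the last round, Bob computes an estimate $\hat M$ from the packets he received.

\subsection{Adversary}
Calvin knows the code. Before the transmission he fixes three disjoint sets of links: at most $z_{rw}$ to read and jam, at most $z_{ro}$ only to read, and at most $z_{wo}$ only to jam. Put
\[
z_w=z_{rw}+z_{wo},\quad z_r=z_{rw}+z_{ro},\quad z_a=z_w+z_{ro}.
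\]

\subsubsection{Additive and overwrite jamming}
An additive jammer adds a string of his choice to a packet, modulo $2$. An overwrite jammer replaces any of its bits by values of his choice. The number of link outputs that Calvin can know is therefore
\[
z^*=\begin{cases}z_r&\text{for additive jamming,}\\ z_a&\text{for overwrite jamming.}\end{cases}
\]
The \emph{weak adversary regime} is the condition
\begin{equation}\label{eq:weak}
d>z^*\quad\text{or}\quad\lambda(s,t)>2z_w .
\end{equation}

\subsubsection{Causality}
Calvin's action in round $j$ may depend on the inputs of the links he reads, up to and including round $j$. The attacks in our converses are causal even bit by bit.

\subsubsection{Reliability and secrecy}
A rate $R$ is achievable if, for every $\varepsilon>0$, some code of rate at least $R-\varepsilon$ has $\Pr[\hat M\ne M]\le\varepsilon$ against every such Calvin. The capacities with and without passive feedback are $\Rf$ and $\Rnf$. Our codes for these two problems work even if Calvin is told $M$. For secrecy he is not told $M$, and we require in addition that $M$ be independent of his whole view, whatever he does.

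\section{Main Results}\label{sec:results}

Table~\ref{tab} summarizes the results. Unless stated otherwise, they hold for both kinds of jamming.

\begin{table*}[t]
\centering
\caption{Capacities of directed networks without shared secrets}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Model & Conditions & Capacity\\ \hline
Links, no feedback & $\lambda(s,t)>2z_w$ & between $\Gamma_{z_w}/(z_w+1)$ and $\Gamma_{z_w}$\\ \hline
Links, passive feedback & \eqref{eq:weak}, and one of (a), (b), (c) in Theorem~\ref{thm:main} & $\Gamma_{z_w}$\\ \hline
Links, passive feedback & \eqref{eq:weak}, and $z_{ro}\le1$ & between $\Gamma_{2z_w}$ and $\Gamma_{z_w}$\\ \hline
$z$ nodes, passive feedback & $z=1$, or acyclic with $\kappa(s,v)+\kappa(v,t)>2z$ for all relays & $\min_{|Z|\le z}\mincut(G-Z)$\\ \hline
Links, passive feedback, secrecy & unit link capacities & $(\min\{\lambda(s,t)-z_w,\ d-z^*\})^+$\\ \hline
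\end{tabular}
\end{table*}

\subsection{Reliability without feedback}

In a multi-path network, a positive capacity equals the erasure bound even without feedback~\cite[Theorems 1--4]{ZKBJS}. One relay is enough to change this.

\begin{theorem}[The price of having no feedback]\label{thm:nf}
If $\lambda(s,t)>2z_w$, then
\[
\frac{\Gamma_{z_w}}{z_w+1}\le\Rnf\le\Rf\le\Gamma_{z_w}.
\]
Under overwrite jamming, for every $\vec z$ and every $\delta>0$, there is an acyclic network with one relay and $\lambda(s,t)>2z_w$ in which $\Rf=\Gamma_{z_w}$ and $\Rnf\le(1+\delta)\Gamma_{z_w}/(z_w+1)$.
\end{theorem}

The lower bound combines two known tools. One is a multiroute flow~\cite{Kis}, which is known to approximate flows under link failures within this factor~\cite{BSHI}. The other is a hash drawn after the data has been delivered. The proof is in Appendix~\ref{app:nf}.

\subsection{Reliability with passive feedback}

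\begin{theorem}[Link adversaries]\label{thm:main}
Let $G$ be a directed network with arbitrary link capacities that satisfies~\eqref{eq:weak}. Then
\[
\Rf=\Gamma_{z_w}
\]
under any one of the following conditions:
\begin{itemize}
\item[(a)] $\lambda(v,t)\ge z_a$ for every relay $v$;
\item[(b)] $\lambda(s,v)\ge z_a$ for every relay $v$;
\item[(c)] $z_{ro}=0$ and $z_w\le2$.
\end{itemize}
If $z_{ro}\le1$, then $\Gamma_{2z_w}\le\Rf\le\Gamma_{z_w}$ with no condition on the relays.
\end{theorem}

The data is only routed. The control traffic grows with the number of possible locations of Calvin, but its share of the block length vanishes. The paths counted in (a) and (b) may have arbitrarily small capacity. With no relays, (a) is vacuous, and we recover the rate $C-z_w$ of~\cite[Theorems 7 and 8]{ZKBJS} for $C$ parallel unit links.\footnote{For overwrite jamming with $z_a=C>2z_w$, Theorem~8 of~\cite{ZKBJS} lists $C-2z_w$, while Theorem~2 there achieves $C-z_w$ without feedback. Our value agrees with the latter.}

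\begin{theorem}[Sharpness of condition (a)]\label{thm:sharp}
Let $z_{rw}\ge1$, $z_{ro}\ge2$ and $z_{wo}=0$. For every $\delta>0$ there is an acyclic network satisfying~\eqref{eq:weak}, with $\lambda(v,t)=z_a-1$ for every relay $v$, in which $\Gamma_{z_w}>0$ and $\Rf\le(\frac12+\delta)\Gamma_{z_w}$.
\end{theorem}

We do not know whether~\eqref{eq:weak} alone implies $\Rf=\Gamma_{z_w}$ when $z_{ro}\le1$.

Next, let Calvin control a fixed set $Z$ of at most $z$ relays. He sees what they receive, chooses what they send, and sees nothing else. Let $\kappa(u,v)$ be the least number of relays other than $u,v$ whose removal destroys all paths from $u$ to $v$. It is infinite if no such set exists.

\begin{theorem}[Node adversaries]\label{thm:node}
Suppose that $z=1$, or that $G$ is acyclic and $\kappa(s,v)+\kappa(v,t)>2z$ for every relay $v$. Then, for arbitrary link capacities, the capacity with passive feedback is
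\[
\min_{Z}\ \mincut(G-Z),
\]
where $Z$ ranges over the sets of at most $z$ relays.
\end{theorem}

In particular, this covers every acyclic network in which no relay can be cut off from Alice or from Bob by $z$ other relays. The three theorems are proved in Appendix~\ref{app:fb}.

\subsection{Reliability and secrecy with passive feedback}

\begin{theorem}[Secrecy capacity]\label{thm:secret}
In every directed network with unit link capacities, the capacity for reliable and perfectly secret communication with passive feedback is
\[
\bigl(\min\{\lambda(s,t)-z_w,\ d-z^*\}\bigr)^+,
\]
where $x^+=\max\{x,0\}$.
\end{theorem}

For $\lambda(s,t)=d=C$ this gives~\cite[Theorems 9 and 10]{ZKBJS}. In a general network the two terms come from different cuts, and secrecy costs no rate once Bob has enough incoming links. The proof is in Appendix~\ref{app:secret}.

\appendices

\section{Auxiliary Lemmas}\label{app:aux}

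Protocols below run one after another, on fixed schedules and with fresh randomness. Their guarantees therefore hold conditionally on any earlier history. Unused packet positions are filled with zeros and ignored on arrival. A \emph{flow} is a finite collection of simple $s$--$t$ paths with positive weights that respect the capacities. We write $\F$ for the field with $2^\ell$ elements.

\begin{lemma}[Erasure bound, cf.~\cite{KK,TJBK}]\label{lem:cut}
If Calvin can jam all links in $F$, then no rate above $\mincut(G-F)$ is achievable, even with passive feedback.
\end{lemma}

\begin{proof}
Calvin writes or adds uniform noise on $F$. In either case, the outputs of $F$ can be regarded as independent uniform strings drawn in advance. Let $S$ be Alice's side of a minimum cut of $G-F$. Condition on these strings and on the randomness of the nodes outside $S$, which together are independent of $M$. The feedback goes to a node in $S$, so Bob's observation is now a function of the at most $n\cdot\mincut(G-F)$ bits that leave $S$ on links outside $F$. Fano's inequality finishes the proof.
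\end{proof}

\begin{lemma}[One bit to Bob]\label{lem:bit}
Suppose that, wherever Calvin is, some $s$--$t$ path is unjammed, and some link into Bob can be neither read nor overwritten by him (it may be jammed additively). Then, with passive feedback, Alice can send Bob one bit with arbitrarily small error probability. The same conclusion holds for a link adversary whenever~\eqref{eq:weak} holds and $\Gamma_{z_w}>0$.
\end{lemma}

\begin{proof}
The tail of each link into Bob sends a fresh uniform $\ell$-bit string on it. Let $y$ be the tuple that Bob receives and Alice overhears. Along every simple $s$--$t$ path in turn, Alice sends $y$ if her bit is $1$, and zeros otherwise. Bob outputs $1$ exactly when some path delivers $y$.

If the bit is $1$, an unjammed path delivers $y$. If it is $0$, the string sent on the hidden link is independent of Calvin's actions and of everything that the paths deliver. The corresponding component of $y$ is thus uniform and independent of these deliveries. So each path delivers $y$ with probability at most $2^{-\ell}$.

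For the last claim, $\Gamma_{z_w}>0$ provides the unjammed path, and $d>z^*$ provides the hidden link. If instead $\lambda(s,t)>2z_w$, Bob takes a majority over $2z_w+1$ link-disjoint paths.
\end{proof}

\begin{definition}[Types and linked nodes]
A \emph{type} is a pair $A=(W,O)$ of sets of links. Calvin \emph{has type} $A$ if he jams only links in $W$ and reads only links in $W\cup O$. Let $T_A$ be the set of nodes that have a path to $t$ in $G-W$, including $t$ itself.

For types $A=(W,O)$ and $A'=(W',O')$, call a link \emph{clean} if it lies outside $W\cup W'$. Let $I(A,A')$ be the smallest set $I$ of nodes that contains $s$ and $t$ and obeys two rules.
\begin{itemize}
\item[(F)] If a clean link goes from $x\in I$ to $y$, then $y\in I$.
\item[(B)] Let $e$ be a clean link from $y$ to $x\in I$. If $x\in T_A$ and $e\notin O'$, or if $x\in T_{A'}$ and $e\notin O$, then $y\in I$.
\end{itemize}
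\end{definition}

\begin{lemma}[Pairwise test]\label{lem:test}
Let $A\ne A'$, and let $v\in I(A,A')$ be a relay that is reachable from $s$ in both $G-W$ and $G-W'$. For every $\varepsilon>0$ there is a protocol with passive feedback, in which Alice's input is a type and $v$ outputs $A$ or $A'$, with the following property. If her input is $B\in\{A,A'\}$ and Calvin has type $B$, then $v$ outputs $B$ with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Choose $x_0\in\{s,t\}$ and distinct relays $x_1,\dots,x_k=v$ such that each $x_{j+1}$ is obtained from $x_j$ by (F) or (B). We maintain the following invariant. After $j$ steps, $x_j$ holds a value $\xi_j\in\F^2$, the relay $v$ holds a function $g_j:\F^2\to\{A,A'\}$, and
\[
\Pr[g_j(\xi_j)\ne B]\le 2j/|\F|.
\]
For $j=0$ the value is held by Alice. She sets $\xi_0=(0,0)$ if her input is $A$, and $\xi_0=(1,0)$ otherwise. The function $g_0$ maps $(0,0)$ to $A$ and everything else to $A'$.

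\emph{Step (F).} Here $x_j\ne t$. Node $x_j$ sends $\xi_j$ over the clean link. Put $\xi_{j+1}=\xi_j$ and $g_{j+1}=g_j$.

\emph{Step (B).} By symmetry, assume that $x_j\in T_A$ and $e\notin O'$. Node $x_{j+1}$ draws $\xi_{j+1}=(a,b)$ uniformly from $\F^2$ and sends it over $e$. The holder of $\xi_j$ receives it unchanged; if $x_j=t$, Alice overhears it. We use the standard polynomial authentication tag
\[
h_{a,b}(m_1,m_2)=b+am_1+a^2m_2 .
\]
The holder of $\xi_j$ computes $\tau=h_{a,b}(\xi_j)$. The pair $(\xi_j,\tau)$ is forwarded from $x_j$ to $t$ in $G-W$ and overheard by Alice, unless she already holds it. It is then forwarded from $s$ to $v$ in $G-W$. On receiving $(\hat\xi,\hat\tau)$, the relay $v$ defines
\[
g_{j+1}(\alpha,\beta)=\begin{cases}g_j(\hat\xi)&\text{if }\hat\tau=h_{\alpha,\beta}(\hat\xi),\\ A'&\text{otherwise.}\end{cases}
\]

If $B=A$, the pair arrives unchanged, so $g_{j+1}(\xi_{j+1})=g_j(\xi_j)$. If $B=A'$, Calvin does not read $e$. Since $b$ masks $a$ in $\tau$, the element $a$ is uniform and independent of $(\xi_j,\tau,\hat\xi,\hat\tau)$. A rejected tag gives the correct answer $A'$. An accepted tag with $\hat\xi=\xi_j$ gives $g_j(\xi_j)$. An accepted tag with $\hat\xi\ne\xi_j$ forces $a$ to be a root of a nonzero polynomial of degree at most two, which has probability at most $2/|\F|$.

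This proves the invariant. Later steps may reveal $\xi_{j+1}$ to Calvin, but $g_{j+1}$ is fixed by then. Finally $v$ outputs $g_k(\xi_k)$, and we take $\ell$ large.
\end{proof}

\begin{lemma}[Routing by trial]\label{lem:trial}
Suppose that Calvin has some type in a finite family $\cA$, and that Alice can send Bob one bit with arbitrarily small error probability. For each $A=(W,O)\in\cA$, let $f_A$ be a flow of value at least $\rho$ that avoids $W$. Suppose that, for all $A\ne A'$,
\begin{equation}\label{eq:linked}
\text{every relay on both $f_A$ and $f_{A'}$ lies in $I(A,A')$.}
\end{equation}
Then $\rho$ is achievable with passive feedback.
\end{lemma}

\begin{proof}
Let $\cA=\{A_1,\dots,A_q\}$, and let $p$ bound the number of paths in each flow. Fix integers $m$ and $b$. The \emph{schedule} of $A$ has $b+|V|$ rounds of length $m$. Along each path of $f_A$, of weight $\phi$ say, it pipelines $b$ pieces of $\lfloor m\phi\rfloor$ bits. Every schedule can thus carry a block of $b(\lfloor m\rho\rfloor-p)$ bits.

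The message consists of $N$ blocks. Alice and Bob each keep an index $i$, initially $1$. The code has $N+q-1$ phases, each with three parts.
\begin{enumerate}
\item \emph{Announce.} For each pair $A\ne A'$ and each relay $v$ on both flows, run the test of Lemma~\ref{lem:test} with Alice's input $A_i$. The lemma applies by~\eqref{eq:linked}, and because both flows reach $v$. Among the types whose flows visit it, each relay selects the one that won all its tests at that relay. There is at most one.
\item \emph{Route.} Alice sends the current block using the schedule of $A_i$. Each relay follows the schedule of its selected type, or sends zeros if it has none. Bob reads a block according to the schedule of $A_i$.
\item \emph{Confirm.} From the feedback, Alice determines whether Bob read the right block, and sends him this bit. If he did, both move to the next block. Otherwise both increase $i$, cyclically.
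\end{enumerate}
Phases left over after the last block carry dummy data.

Let $A^*\in\cA$ be a type of Calvin, and run each test and each one-bit protocol with error probability at most $\varepsilon$. Except with probability $(N+q)(1+q|V|)\varepsilon$, every confirmation arrives correctly and $A^*$ wins all its tests in every phase with $A_i=A^*$.

Assume this event. Then Alice and Bob stay synchronized, and Bob accepts only correct blocks. In a phase with $A_i=A^*$, all relays on $f_{A^*}$ follow its schedule. They forward only bits from links of $f_{A^*}$, and these links are unjammed, so the block arrives. The index therefore never moves past $A^*$. At most $q-1$ phases fail, and all $N$ blocks are delivered.

The rate is
\[
\frac{N}{N+q-1}\cdot\frac{b(\lfloor m\rho\rfloor-p)}{m(b+|V|)+n_0},
\]
where the length $n_0$ of parts 1 and 3 does not depend on $m$ or $b$. Choose $N$ large, then $\varepsilon$ small, then $m$ and $b$ large.
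\end{proof}

It remains to find flows that satisfy~\eqref{eq:linked}. For a type $A=(W,O)$ and a set $D$ of relays, define two sets of links $e=(x,y)$, with tail $x$ and head $y$:
\begin{align*}
\In_A(D)&=\{e:\ x\notin D,\text{ and }(e\in W\text{ or }y\in D)\},\\
\Out_A(D)&=\{e:\ y\notin D,\text{ and }(e\in W\text{ or }x\in D)\}.
\end{align*}
Both equal $W$ when $D=\emptyset$. The first contains every link entering $D$, and the second contains every link leaving $D$. Hence an $s$--$t$ path that avoids either set does not visit $D$, and consequently uses no link of $W$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $A=(W,O)$ and $A'=(W',O')$ be types, and let $D,D'$ be sets of relays. Let $K$ be the set of relays outside $I(A,A')\cup D\cup D'$, and let $U$ be the set of relays outside $T_{A'}$. Put
\begin{align*}
X&=\In_A(D), & \tilde X&=\In_A(D\cup K),\\
Y&=\Out_{A'}(D'), & \tilde Y&=\Out_{A'}(D'\cup K\cup U).
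\end{align*}
Then
\begin{equation}\label{eq:incl}
\tilde X\setminus X\subseteq Y\setminus\tilde Y,\qquad
\tilde Y\setminus Y\subseteq(X\setminus\tilde X)\cup O,
\end{equation}
and therefore
\begin{equation}\label{eq:exch}
|\tilde X|+|\tilde Y|\le|X|+|Y|+|O|.
\end{equation}
\end{lemma}

\begin{proof}
Write $I=I(A,A')$. Every node lies in $I\cup D\cup D'\cup K$.

Let $e=(x,y)\in\tilde X\setminus X$. Then $x\notin D\cup K$, $y\in K$ and $e\notin W$. Either $x\in D'$ or $x\in I$. In the second case $e\in W'$, since otherwise (F) would put $y$ in $I$. As $y\notin D'$, both cases give $e\in Y$. As $y\in K$, we have $e\notin\tilde Y$.

Now let $e=(y,x)\in\tilde Y\setminus Y$ with $e\notin O$. Then $x\notin D'\cup K\cup U$, $y\in K\cup U$ and $e\notin W'$. The head $x$ is not $s$ and is not in $U$, so $x\in T_{A'}$. Hence $y\in T_{A'}$, and so $y\in K$. Either $x\in D$ or $x\in I$. In the second case $e\in W$, since otherwise (B) would put $y$ in $I$. As $y\notin D$, both cases give $e\in X$. As $y\in K$, we have $e\notin\tilde X$.

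Taking cardinalities in~\eqref{eq:incl} and adding gives~\eqref{eq:exch}.
\end{proof}

\section{Proof for reliability without feedback}\label{app:nf}

\subsection{Proof of Theorem~\ref{thm:nf}}
Write $z=z_w$ and $\Gamma=\Gamma_z$. The upper bound is Lemma~\ref{lem:cut}.

\subsubsection{Achievability}
Let $\rho=\Gamma/(z+1)$, and replace each capacity $c_e$ by $\min\{c_e,\rho\}$. Every cut keeps capacity at least $\Gamma$. Indeed, if it has $z+1$ links with $c_e\ge\rho$, these contribute $\Gamma$. If it has at most $z$ such links, its other links contribute at least $\Gamma$, by the definition of $\Gamma$. So there is a flow of value $\Gamma$ that puts at most $\rho$ on each link.

Let this flow have $p$ paths. Split a path of weight $\phi$ into $\lfloor m\phi\rfloor$ \emph{strands}. There are at least $m\Gamma-p$ strands, and at most $m\rho$ of them use any one link. Calvin therefore leaves at least $k=\lfloor m\rho\rfloor-p$ strands untouched.

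Alice encodes $k$ vectors in $\F^b$ coordinatewise with a Reed--Solomon code, and pipelines one coded vector along each strand. This takes $b+|V|$ rounds of length $m\ell$. Afterwards she draws $\alpha\in\F$ uniformly. On each of $2z+1$ link-disjoint paths she sends $\alpha$, together with the hash $\sum_ix_i\alpha^i$ of each coded vector $x$.

Bob obtains these values by majority and erases the strands whose hash is wrong. By causality, an altered strand survives with probability at most $b2^{-\ell}$. If none survives, Bob decodes from any $k$ remaining strands. The hashes take time $O(\ell)$, with a constant independent of $b$. Taking $m$, then $b$, then $\ell$ large gives rate arbitrarily close to $\rho$.

\subsubsection{Tightness}
Take $z+1$ unit links from $s$ to a relay $u$, and $N\ge z_a$ links of capacity $1/N$ from $u$ to $t$. Add $2z+1$ links of capacity $1/N$ from $s$ to $t$. Then $\Gamma\ge1-z/N$. Theorem~\ref{thm:main}(a), proved independently below, gives $\Rf=\Gamma$.

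Given a code without feedback, run $z+1$ independent copies of Alice, with messages $M_1,\dots,M_{z+1}$. Let copy $i$ feed the $i$th link into a single copy of $u$. Let $Y$ be the output of $u$, and let $S_i$ be what copy $i$ sends on the direct links.

Calvin produces the distribution of $(M_i,Y,S_i)$ in a real execution by overwriting the other $z$ links into $u$ with simulated copies. So every $M_i$ can be decoded from $(Y,S_i)$. The variable $Y$ has at most $n$ bits, and each $S_i$ has at most $n(2z+1)/N$ bits. By Fano's inequality,
\[
\Rnf\le\frac1{z+1}+\frac{2z+1}{N}.
\]
Take $N$ large. \qed

\section{Proofs for reliability with passive feedback}\label{app:fb}

\subsection{Proof of Theorem~\ref{thm:main}}
The converse is Lemma~\ref{lem:cut}. For achievability we may assume $\Gamma_{z_w}>0$, so Lemma~\ref{lem:bit} applies. Let $\cA$ consist of all types $(W,O)$ with $|W|\le z_w$ and $|O|\le z_{ro}$. By Lemma~\ref{lem:trial}, it suffices to find flows of the claimed value that satisfy~\eqref{eq:linked}.

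For each type $A$, let $D_A^-$ be a set of relays that minimizes $|\In_A(D)|$ and is as large as possible among the minimizers. Define $D_A^+$ in the same way for $|\Out_A(D)|$. We use two facts. First, comparison with $D=\emptyset$ gives
\[
|\In_A(D_A^-)|\le z_w,\qquad|\Out_A(D_A^+)|\le z_w .
\]
Second, enlarging $D_A^-$ strictly increases $|\In_A|$, and enlarging $D_A^+$ strictly increases $|\Out_A|$.

In each case below we choose the flows, suppose that a relay $v\notin I(A,A')$ lies on both $f_A$ and $f_{A'}$, and reach a contradiction. The notation is that of Lemma~\ref{lem:exchange}.

\subsubsection{Condition (a)}
Let $f_A$ be a maximum flow in $G-\In_A(D_A^-)$. It has value at least $\Gamma_{z_w}$, and it avoids $W$ and $D_A^-$. Apply Lemma~\ref{lem:exchange} with $D=D_A^-$ and $D'=\emptyset$. Then $v\in K$, so $|\tilde X|\ge|X|+1$. Since $Y=W'$, inequality~\eqref{eq:exch} gives
\begin{equation}\label{eq:small}
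|\tilde Y|\le|W'|+|O|-1\le z_a-1 .
\end{equation}
But $\tilde Y$ contains every link leaving $K\cup U$, so it meets every path from $v$ to $t$. This contradicts $\lambda(v,t)\ge z_a$.

\subsubsection{Condition (b)}
Let $f_A$ be a maximum flow in $G-\Out_A(D_A^+)$. It has value at least $\Gamma_{z_w}$, and it avoids $W$ and $D_A^+$. Apply the lemma with $D=\emptyset$ and $D'=D_{A'}^+$. Then $v\in K$, so $|\tilde Y|\ge|Y|+1$. Since $X=W$, we get $|\tilde X|\le z_a-1$. But $\tilde X$ contains every link entering $K$, which contradicts $\lambda(s,v)\ge z_a$.

\subsubsection{Condition (c)}
Use the flows and sets from (a). Now $O=\emptyset$, and~\eqref{eq:small} gives $|\tilde Y|\le1$. Both flows contain a path from $v$ to $t$, so $\tilde Y$ consists of one link $e$, which both flows use. Since $f_{A'}$ uses it, $e\notin W'=Y$. By~\eqref{eq:incl}, $e\in X$. This is impossible, because $f_A$ avoids $X$.

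\subsubsection{The bound for $z_{ro}\le1$}
Let $f_A$ be a maximum flow in $G-\In_A(D_A^-)-\Out_A(D_A^+)$. It has value at least $\Gamma_{2z_w}$, and it avoids $W$, $D_A^-$ and $D_A^+$. Apply the lemma with $D=D_A^-$ and $D'=D_{A'}^+$. Then $v\in K$, so $|\tilde X|\ge|X|+1$ and $|\tilde Y|\ge|Y|+1$. Now~\eqref{eq:exch} gives $|O|\ge2$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Write $z=z_{rw}=z_w$, and let $N\ge z_a$. The network has relays $u,w$ and the following links:
\begin{itemize}
\item $z+1$ unit links from $s$ to $u$, namely one link $e$ and a set $P$ of $z$ links;
\item $N$ links of capacity $1/N$ from $u$ to $w$;
\item $z_a-1$ unit links from $w$ to $t$, namely a set $Q$ of $z-1$ links and a set $O$ of $z_{ro}$ links;
\item $2z+1$ links of capacity $1/N$ from $s$ to $t$.
\end{itemize}
Then~\eqref{eq:weak} holds, and $\lambda(u,t)=\lambda(w,t)=z_a-1$. Since $z_a-1\ge z+1$, we have $\Gamma_z\ge1-z/N$.

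Given a code, run one copy of $u$ and $w$ together with two copies of Alice and Bob. The two Alices have independent randomness and independent messages $M_1,M_2$. Alice~1 feeds $e$, and Alice~2 feeds $P$. Bob~$i$ receives the direct links from Alice~$i$, who overhears him. Both Bobs receive what $w$ sends on $O$. On $Q$, Bob~1 receives what $w$ sends and Bob~2 receives zeros.

For pair 1 this is a real execution, in which Calvin reads and jams $P$ and reads $O$. He can simulate Alice~2, because he knows all inputs of Bob~2. For pair 2 it is also a real execution. Here Calvin reads and jams $\{e\}\cup Q$ and reads $O$, so he knows all inputs of Bob~1. He reads every link he jams, so both attacks are available to an additive jammer too.

Both messages can therefore be decoded from the packets sent from $u$ to $w$, the randomness of $w$, and the two sets of direct packets. The randomness of $w$ is independent of the messages. Fano's inequality gives $2\Rf\le1+2(2z+1)/N$. Take $N$ large. \qed

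\subsection{Proof of Theorem~\ref{thm:node}}
A Calvin who controls $Z$ has type $(W_Z,\emptyset)$, where $W_Z$ is the set of links incident to $Z$. The converse is Lemma~\ref{lem:cut}, with $F$ the set of links whose tail is in $Z$.

Assume that the claimed capacity is positive. Then every $G-Z$ contains an $s$--$t$ path, and Calvin neither reads nor jams its last link. So Lemma~\ref{lem:bit} applies. Let $f_Z$ be a maximum flow in $G-Z$. By Lemma~\ref{lem:trial}, it remains to check~\eqref{eq:linked} for a relay $v$ on both $f_Z$ and $f_{Z'}$.

If some path from $s$ to $v$ avoids $Z\cup Z'$, then $v\in I$ by repeated use of (F). If some path from $v$ to $t$ avoids $Z\cup Z'$, then $v\in I$ by repeated use of (B). We show that one of these paths exists.

If $z=1$, take a path of $f_Z$ through $v$. It avoids $Z$ and, being simple, meets $Z'$ at most once, at a node other than $v$. So its part before $v$ or its part after $v$ avoids $Z\cup Z'$.

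If $G$ is acyclic and neither path exists, then $Z\cup Z'$ contains at least $\kappa(s,v)$ ancestors of $v$ and at least $\kappa(v,t)$ descendants of $v$. No node is both, so $\kappa(s,v)+\kappa(v,t)\le2z$, contrary to the hypothesis. \qed

\section{Proof for secrecy with passive feedback}\label{app:secret}

\subsection{Proof of Theorem~\ref{thm:secret}}
Write $\lambda=\lambda(s,t)$.

\subsubsection{Converse}
Lemma~\ref{lem:cut} gives the bound $(\lambda-z_w)^+$. For the other bound, Calvin reads $\min\{z_r,d\}$ links into Bob without changing them. An overwrite jammer also writes zeros on as many further links into Bob as he can, up to $z_{wo}$. Let $Y_1$ be the outputs of the links he reads, and $Y_2$ the outputs of the untouched links into Bob. Secrecy gives $I(M;Y_1)=0$, so
\[
I(M;Y_1,Y_2)\le H(Y_2)\le n(d-z^*)^+ .
\]
Fano's inequality completes the converse.

\subsubsection{Encoding}
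Let $k=\min\{\lambda-z_w,d-z^*\}\ge1$. Fix $d$ link-disjoint \emph{routes} that end at Bob. Of these, $\lambda$ are paths from Alice. Each of the other $d-\lambda$ consists of one remaining link into Bob. Take $|\F|\ge d$, and let $H$ be a $k\times d$ Vandermonde matrix over $\F$, so that any $k$ of its columns are independent.

The code runs in epochs. In epoch $j$, the first node of route $i$ pipelines a vector $X_{j,i}\in\F^b$ along it, and Bob receives $Y_{j,i}$. Alice and Bob both compute the key
\[
K_j=H\,(Y_{j,1},\dots,Y_{j,d})^{T}\in(\F^b)^k .
\]
In epoch $0$ all inputs are fresh and uniform. In epoch $j\ge1$, Alice adds $K_{j-1}$ to the current message block, which consists of $k$ vectors. She sends the result on the first $k$ of her paths that are not \emph{marked}. All other routes, including the marked ones, carry fresh uniform vectors.

After each epoch Alice marks each of her paths with $Y_{j,i}\ne X_{j,i}$, and marks are permanent. She reports the marks to Bob by $\lambda$ uses of Lemma~\ref{lem:bit}. If a path that carried the block was just marked, she repeats the block in the next epoch, under the new key.

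\subsubsection{Analysis for decoding}
At most $z_w$ paths are ever marked. So $k$ unmarked paths always exist, and at most $z_w$ epochs are repeated. If the reports arrive correctly, Bob recovers $N$ blocks within $N+z_w+1$ epochs by subtracting the keys. The length of a report does not depend on $b$, so the rate approaches $k$ for large $N$ and $b$.

\subsubsection{Analysis for secrecy}
Fix Calvin's strategy and his coins. For additive jamming, let $J$ be the set of routes on which he reads a link. For overwrite jamming, let it be the set of routes on which he reads or jams a link. In both cases $|J|\le z^*$.

Let $V_j$ consist of the inputs to the routes in $J$, and of all random strings drawn for the reports, up to the end of epoch $j$. By induction over the rounds, $V_j$ determines the following up to that time:
\begin{itemize}
\item Calvin's view and actions;
\item the outputs of the routes in $J$;
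\item the differences $Y_{j,i}-X_{j,i}$ for $i\notin J$;
\item the marks, and all traffic in the reports.
\end{itemize}

We claim that $K_j$ is uniform given $(M,V_j)$. Suppose that this holds for $j-1$, and condition on $(M,V_{j-1})$. This fixes the current block and the paths that carry it. The tuple $(X_{j,1},\dots,X_{j,d})$ is then uniform. For $j=0$ it is uniform by construction.

Hence the new part of $V_j$ is uniform given $(M,V_{j-1})$. Moreover, the inputs of the routes outside $J$, and so their outputs, remain jointly uniform given $(M,V_j)$. There are at least $d-z^*\ge k$ such routes, and the corresponding columns of $H$ have rank $k$. So $K_j$ is uniform given $(M,V_j)$, which proves the claim.

Each new part of $V_j$ is thus uniform given $M$ and the earlier parts. The final $V_j$, and with it Calvin's whole view, is therefore independent of $M$. \qed

\end{document}
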